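# A short proof of residual bounds for inexact range-space GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Toint and Tshimanga Ilunga (2009) bound the true residual of range-space GMRES for $(\gamma I_n+K^TL)s=K^Td$, under a backward and a forward model for the errors in the matrix-vector products. We derive both bounds, with their original constants, from one residual estimate and a one-line normalization inequality, assuming $\gamma\ge0$ and no breakdown. The backward-error theorem is obtained under the hypotheses used in its original proof: tolerances at most $1/(6\kappa(K))$, and basis vectors in the range of $K$, which is automatic for full row rank. The forward-error theorem, for tolerances at most $1/6$, is false as printed. We prove it under one further condition on the products by $K$, which its original proof uses, and without that condition after a small change in the normalization. A two-dimensional example shows that neither this condition nor the range condition can simply be dropped.

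**Keywords:** Krylov methods, range-space methods, inexact matrix products, residual bounds.

## 1 Introduction and motivation

Regularized inverse problems with many unknowns and few observations, such as those of variational data assimilation, lead to linear systems

$$As=K^Td,\qquad A=\gamma I_n+K^TL, \tag{1.1}$$

where $\gamma\ge0$ and $K\ne0$ and $L$ are real $m\times n$ matrices, typically with $m\ll n$. Range-space Krylov methods keep their basis in $\mathbb R^m$, which saves storage. Their cost is then dominated by the products with $K$, $K^T$ and $L$, and one would like to know how inaccurate these may be.

Building on the conjugate-gradient method of Gratton and Tshimanga (2009), the report of Gratton, Toint and Tshimanga Ilunga (2009), hereafter GTT, introduces a range-space form of GMRES (Saad and Schultz, 1986) and addresses this question. Its main results are a residual bound under a backward-error model (GTT, Theorem 3.4) and its counterpart under a forward-error model (GTT, Theorem 3.6). They are reached through four lemmas. For each model in turn, the analysis expands a product of two perturbed matrices and then gives a two-sided estimate of a perturbed quadratic form.

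Our purpose is to shorten this route. We map the computed basis to $\mathbb R^n$ at the outset, where it satisfies an ordinary inexact Arnoldi relation for $A$. We also measure each error on the vector actually computed, so that no product of perturbed matrices is expanded. The two models then differ by the value of one scalar, and a single estimate serves both. The normalization is needed from one side only, and this takes one line.

The underlying tools are not new. Comparing the true and computed residuals through an inexact Arnoldi relation is the technique of Simoncini and Szyld (2003) and van den Eshof and Sleijpen (2004). Gratton, Simon, Titley-Peloquin and Toint (2020) use it with a non-orthogonal basis. The factor $\sqrt{k+1}$ for a normalized non-orthogonal basis is familiar from QMR (Freund and Nachtigal, 1991). Applying these ideas to range-space methods, and using the normalization to bound the basis, is due to GTT. No result of these papers is assumed below.

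Two qualifications concern the statements themselves.

- The proof of GTT's Theorem 3.4 uses the tolerance condition of their Lemma 3.3 and takes the basis vectors to lie in the range of $K$. We prove the whole theorem under these hypotheses. The range condition always holds if $K$ has full row rank, but the theorem can fail without it.
- GTT's Theorem 3.6 cannot be proved as printed, because it admits a counterexample. Its proof relies on their inequalities (3.23), which do not follow from the forward-error model. We prove its bounds under a weaker form of those inequalities. We also prove them without this addition for a slightly modified normalization.

All numbering and comments refer to the 2009 report. We have not compared it with the later journal article (Gratton, Toint and Tshimanga, 2011).

Section 2 recalls the algorithm and the error models, and Section 3 contains the proofs. The counterexample is given in Section 4, and conclusions are drawn in Section 5.

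## 2 The range-space method and its error models

Norms are Euclidean, except that $\|\cdot\|_1$ is the $\ell_1$ norm. Only the products by $K$, $K^T$ and $L$ are inexact. We state $k$ steps of GTT's Algorithm RSGMR0, indexing each error matrix by the basis vector it concerns.

> **Algorithm 2.1: inexact RSGMR0**
>
> To *normalize $\hat w$ at index $i$*, compute
> $$p=(K^T+E_{K^T,i})\hat w,\qquad \hat z=(K+E_{K,i})p,\qquad \beta_i=\sqrt{\hat w^T\hat z},$$
> and set $(\hat v_i,p_i,\hat z_i)=(\hat w,p,\hat z)/\beta_i$.
>
> 1. Normalize $d$ at index 1.
> 2. For $i=1,\dots,k$:
>    - (a) set $\hat w=(L+E_{L,i})p_i$;
>    - (b) for $j=1,\dots,i$, set $H_{j,i}=\hat z_j^T\hat w$ and $\hat w\leftarrow\hat w-H_{j,i}\hat v_j$;
>    - (c) add $\gamma$ to $H_{i,i}$;
>    - (d) normalize $\hat w$ at index $i+1$ and set $H_{i+1,i}=\beta_{i+1}$.
> 3. Let $y$ minimize $\|Hy-\beta_1e_1\|$ and return $s_k=(K^T+E_{K^T,*})\hat V_ky$.

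Here $\hat V_j=[\hat v_1,\dots,\hat v_j]$ and $H$ is $(k+1)\times k$ upper Hessenberg. We assume throughout that there is no breakdown, that is, $\beta_1,\dots,\beta_{k+1}$ are real and positive. By construction,

$$d=\beta_1\hat v_1,\qquad \gamma\hat v_i+(L+E_{L,i})p_i=\hat V_{k+1}He_i\quad(i\le k), \tag{2.1}$$

and

$$\hat v_i^T(K+E_{K,i})p_i=1\quad(i\le k+1). \tag{2.2}$$

Each inexact product has the form $(M+E)x$, where $M$ is $K$, $K^T$ or $L$. It carries a tolerance $\tau\in[0,1)$, denoted by $\tau_{K,i}$, $\tau_{K^T,i}$, $\tau_{L,i}$ or, for the final product, $\tau_*$. The two error models are

$$\text{backward: }\ \|E\|\le\tau\|M\|,\qquad\qquad \text{forward: }\ \|Ex\|\le\tau\|Mx\|.$$

The forward condition is required only for the vector $x$ being multiplied, and is unaffected by rescaling that vector. As in GTT, we set

$$\tau_i=\max[\tau_*,\tau_{K^T,i},\tau_{K,i},\tau_{L,i}],\qquad \tau_{\max}=\max_{i\le k}\tau_i,\qquad \pi_k=\max_{i\le k}\|\hat v_i\|,\qquad G=\max[\|K\|,\|L\|],$$

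with $\tau_{L,k+1}=0$. The condition number $\kappa(K)$ is the ratio of $\|K\|$ to the smallest positive singular value of $K$, so that

$$\|K\|\,\|v\|\le\kappa(K)\,\|K^Tv\|\quad\text{for all } v\in\operatorname{range}(K). \tag{2.3}$$

We wish to bound the true residual $r_k=As_k-K^Td$ in terms of the computed residual $q_k=Hy-\beta_1e_1$.

## 3 Residual bounds with inexact products

Let $u_i=K^T\hat v_i$ and $U_j=[u_1,\dots,u_j]$, and define

$$\nu=\max_{i\le k+1}\|u_i\|,\qquad\qquad \mu=\begin{cases}\|K\|\,\pi_k&\text{in the backward model,}\\ \nu&\text{in the forward model.}\end{cases}$$

Since $p_i-u_i=E_{K^T,i}\hat v_i$ and $s_k-U_ky=E_{K^T,*}\hat V_ky$, either model gives directly, for $i\le k$,

$$\|u_i\|\le\mu,\qquad \|p_i-u_i\|\le\tau_i\mu,\qquad \|E_{L,i}p_i\|\le\tau_i\|L\|\,\|p_i\|,\qquad \|s_k-U_ky\|\le\tau_*\mu\|y\|_1. \tag{3.1}$$

Our first estimate uses nothing else about the errors.

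**Lemma 3.1** *In either model,*

$$\begin{aligned}\|r_k\|&\le\nu\sqrt{k+1}\,\|q_k\|+\mu\Big[\tau_*\gamma\sqrt k\,\|y\|+4\|K\|\,\|L\|\sum_{i=1}^k\tau_i|y_i|\Big]\\ &\le\nu\sqrt{k+1}\,\|q_k\|+\mu\,\tau_{\max}\sqrt k\,\big(\gamma+4\|K\|\,\|L\|\big)\|y\|.\end{aligned} \tag{3.2}$$

**Proof.** Multiplying (2.1) by $K^T$ gives $K^Td=\beta_1u_1$ and

$$Au_i=U_{k+1}He_i-K^Tg_i,\qquad\text{where}\quad g_i=L(p_i-u_i)+E_{L,i}p_i.$$

Hence

$$r_k=U_{k+1}q_k+A(s_k-U_ky)-\sum_{i=1}^ky_iK^Tg_i.$$

By (3.1), $\|p_i\|\le2\mu$ and thus $\|g_i\|\le3\tau_i\mu\|L\|$. The three terms on the right therefore have norms at most

$$\nu\|q_k\|_1,\qquad (\gamma+\|K\|\,\|L\|)\,\tau_*\mu\|y\|_1,\qquad 3\mu\|K\|\,\|L\|\sum_{i=1}^k\tau_i|y_i|.$$

Add them, and use $\tau_*\le\tau_i\le\tau_{\max}$, $\|q_k\|_1\le\sqrt{k+1}\,\|q_k\|$ and $\|y\|_1\le\sqrt k\,\|y\|$. □

It remains to bound $\nu$, which is where the normalization enters.

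**Lemma 3.2** *Let $i\le k+1$ and suppose that $\|p_i-u_i\|\le\frac16\|u_i\|$. If*

$$|\hat v_i^TE_{K,i}p_i|\le\tfrac13\|u_i\|^2, \tag{3.3}$$

*then $\|u_i\|\le\sqrt2$. In either model, (3.3) holds whenever $\hat v_i\in\operatorname{range}(K)$ and $\tau_{K,i}\,\kappa(K)\le\frac27$.*

**Proof.** By (2.2),

$$1=u_i^Tp_i+\hat v_i^TE_{K,i}p_i\ge\tfrac56\|u_i\|^2-\tfrac13\|u_i\|^2=\tfrac12\|u_i\|^2.$$

For the last statement, either model and (2.3) give

$$|\hat v_i^TE_{K,i}p_i|\le\tau_{K,i}\|K\|\,\|\hat v_i\|\,\|p_i\|\le\tfrac27\|u_i\|\cdot\tfrac76\|u_i\|=\tfrac13\|u_i\|^2.\qquad□$$

Both theorems now follow by substitution. The first is GTT's Theorem 3.4.

**Theorem 3.3** *Assume the backward-error model, and that $\tau_i\,\kappa(K)\le\frac16$ and $\hat v_i\in\operatorname{range}(K)$ for $i\le k+1$. (The latter is automatic if $K$ has full row rank.) Then*

$$\begin{aligned}\|r_k\|&\le\sqrt{2(k+1)}\,\|q_k\|+\|K\|\pi_k\Big[\tau_*\gamma\sqrt k\,\|y\|+4G^2\sum_{i=1}^k\tau_i|y_i|\Big]\\ &\le\sqrt{2(k+1)}\,\|q_k\|+\tau_{\max}\sqrt k\,\|K\|\pi_k\,(\gamma+4G^2)\|y\|\\ &\le\sqrt{2(k+1)}\,\Big[\|q_k\|+\tau_{\max}\,\kappa(K)\,(\gamma+4G^2)\|y\|\Big].\end{aligned} \tag{3.4}$$

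**Proof.** By (2.3), $\|p_i-u_i\|\le\tau_i\|K\|\,\|\hat v_i\|\le\frac16\|u_i\|$, so Lemma 3.2 gives $\nu\le\sqrt2$. The first two lines are then (3.2) with $\|K\|\,\|L\|$ increased to $G^2$. The third follows because $\|K\|\pi_k\le\kappa(K)\nu\le\sqrt2\,\kappa(K)$, again by (2.3). □

The second is the corrected form of GTT's Theorem 3.6, with the same conclusion.

**Theorem 3.4** *Assume the forward-error model, with $\tau_i\le\frac16$ for $i\le k+1$. Suppose also that*

- *(a) condition (3.3) holds for $i\le k+1$, or*
- *(b) Algorithm 2.1 is run with $\beta_i=\|p\|$ in place of $\beta_i=\sqrt{\hat w^T\hat z}$.*

*Then*

$$\begin{aligned}\|r_k\|&\le\sqrt{2(k+1)}\,\|q_k\|+\sqrt2\,\Big[\tau_*\gamma\sqrt k\,\|y\|+4G\|K\|\sum_{i=1}^k\tau_i|y_i|\Big]\\ &\le\sqrt{2(k+1)}\,\Big[\|q_k\|+\tau_{\max}\,(\gamma+4G\|K\|)\|y\|\Big].\end{aligned} \tag{3.5}$$

*Without (a) or (b), these bounds hold after multiplying their right-hand sides by $\frac{6}{5\sqrt2}\max_{i\le k+1}\|p_i\|$.*

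**Proof.** Lemma 3.1 does not use (2.2), so it is valid for either normalization. As $\mu=\nu$ and $\|L\|\le G$, it gives (3.5) with right-hand sides multiplied by $\nu/\sqrt2$. The model gives $\|p_i-u_i\|\le\frac16\|u_i\|$, whence $\nu\le\frac65\max_i\|p_i\|$. This proves the last statement. It also proves case (b), where $\|p_i\|=1$ and $\nu\le\frac65<\sqrt2$. In case (a), $\nu\le\sqrt2$ by Lemma 3.2. □

We now compare these hypotheses with those of GTT.

The proof of their Lemma 3.3 states that $\hat v_i$ belongs to the range of $K^T$. Since $\hat v_i\in\mathbb R^m$, and in view of the singular-value bound for which it is used, this must be read as $\hat v_i\in\operatorname{range}(K)$. This is our range condition.

Their inequalities (3.23) assert that

$$|\hat v_i^TE_{K,i}K^T\hat v_i|\le\tau\|u_i\|^2\qquad\text{and}\qquad|\hat v_i^TE_{K,i}E_{K^T,i}\hat v_i|\le\tau^2\|u_i\|^2,$$

with $\tau<\frac16$. Together they imply (3.3), so case (a) covers every situation in which those inequalities are valid. The forward model itself only yields $|\hat v_i^TE_{K,i}p_i|\le\tau_{K,i}\|\hat v_i\|\,\|Kp_i\|$, and $\|\hat v_i\|\,\|Kp_i\|$ can be much larger than $\|u_i\|^2$. By Lemma 3.2, case (a) does apply if $K$ has full row rank and $\tau_{K,i}\,\kappa(K)\le\frac27$. Only the products by $K$ then need a tolerance that depends on the conditioning. The modification in case (b) changes nothing when products are exact, and costs one inner product of length $n$ per step.

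Finally, GTT express the absence of breakdown as $\hat w\ne0$. Performed before scaling, the computation of Lemma 3.2 reads $\hat w^T\hat z\ge\frac12\|K^T\hat w\|^2$. Under the hypotheses of that lemma, a nonzero $\hat w\in\operatorname{range}(K)$ can therefore always be normalized, and the two formulations agree.

## 4 An illustration of the role of the hypotheses

One small example shows why the qualifications above are needed.

**Proposition 4.1** *Let $0<\tau<\frac16$ and $0<\beta<\frac12$. In each of the following situations, there is a run of Algorithm 2.1 with $k=1$, without breakdown and with all tolerances at most $\tau$, for which $\|r_1\|\ge1$ while every right-hand side in (3.4) and (3.5) equals $2\beta<1$:*

- *(i) the forward model holds, $K$ is nonsingular and $\tau\kappa(K)=2$;*
- *(ii) the backward model holds, $K$ is rank deficient and $\kappa(K)=1$.*

**Proof.** Take $m=n=2$, $\gamma=1$ and

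$$K=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad L=\begin{pmatrix}-\beta^2&0\\0&0\end{pmatrix},\qquad d=\begin{pmatrix}1\\t\end{pmatrix},\qquad E_{K,1}=\begin{pmatrix}0&0\\-\tau&0\end{pmatrix},$$

with all other products exact. Choose

$$\epsilon=\frac\tau2,\quad t=\frac{2(1-\beta)}\tau\quad\text{in case (i)},\qquad\qquad \epsilon=0,\quad t=\frac{1-\beta^2}\tau\quad\text{in case (ii)}.$$

Since $\|E_{K,1}\|=\tau\|K\|$ and $\|E_{K,1}x\|=\tau|x_1|\le\tau\|Kx\|$ for every $x$, both error models hold. In both cases

$$\beta_1^2=d^T(K+E_{K,1})K^Td=1-\tau t+\epsilon^2t^2=\beta^2.$$

The first entries of $\hat v_1$, $p_1$ and $\hat z_1$ therefore all equal $1/\beta$. It follows that $Lp_1=-\beta e_1$ and $\hat z_1^TLp_1=-1$, so $H_{1,1}=0$ after the shift by $\gamma$.

Step 2(b) leaves $\hat w=\hat v_1-\beta e_1$. The first entry of $K^T\hat w$ is $1/\beta-\beta\ne0$, and hence $H_{2,1}=\|K^T\hat w\|>0$. The least-squares solution is thus $y=0$, which gives $s_1=0$, $\|q_1\|=\beta$ and $\|r_1\|=\|K^Td\|\ge1$. All the right-hand sides reduce to $2\|q_1\|=2\beta$. □

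Case (i) contradicts GTT's Theorem 3.6 for arbitrarily small tolerances. It also shows that the constant $\frac27$ in Lemma 3.2 cannot be raised to 2. Case (ii) shows that the range condition cannot be removed from Theorem 3.3. As $\beta$ is arbitrarily small, larger absolute constants would not rescue either statement. The matrix $A=\operatorname{diag}(1-\beta^2,1)$ is positive definite and well conditioned, and appending zero columns to $K$, $L$ and $E_{K,1}$ gives the same example for any $n>2$.

## 5 Conclusions and perspectives

Once its basis is mapped to $\mathbb R^n$, inexact range-space GMRES can be analyzed by one residual estimate valid in both error models. The only feature specific to the range-space setting that needs further work is the length of the vectors $K^T\hat v_i$. Bounding it gives GTT's backward-error theorem under the hypotheses of their proof, and their forward-error bounds under condition (3.3) or with the normalization $\beta_i=\|p\|$.

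The proofs of Section 3 use neither the choice of $y$ nor the values of the orthogonalization coefficients. They apply unchanged to the FOM variant, whenever its iterate exists, and to reorthogonalized variants. Like the original bounds, they do not say how fast $\|q_k\|$ decreases. How errors in the products by $K$ affect that rate, especially with the modified normalization, is not addressed here.
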